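# Riemannian Fletcher–Reeves Can Stall on Random Rank-One Instances of Graph-Regularized Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dong, Absil and Gallivan proposed a Riemannian gradient method and a Riemannian conjugate gradient method for graph-regularized matrix completion, and proved an $O(N^{-1/2})$ stationarity bound for the first. We show that no such guarantee holds for the second when it uses the Fletcher–Reeves rule of their main text, exact line minimization and no restarts. We give a random rank-one model, with a small constant sampling rate and a two-community graph, on which the method fails from the spectral initial point with probability tending to one. The gradient stays bounded away from zero and the completed matrices do not converge, although gradient descent and Euclidean Fletcher–Reeves reach nearly optimal values. We also determine how far the guarantee does extend. If the Fletcher–Reeves parameter is multiplied by $1-\theta_t$, with $\theta_t\in[0,1)$ nonincreasing, then arbitrarily small gradients are guaranteed on all regularized instances if and only if $\sum_t\theta_t^2=\infty$.

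**Keywords:** matrix completion; graph regularization; Riemannian conjugate gradient; nonconvergence

**MSC:** 90C26, 65K05, 15A83

## 1 Introduction

In many applications of matrix completion, some rows or columns are known to be similar, and this knowledge is recorded in a graph. Following Rao et al. [9], Dong, Absil and Gallivan [3] estimate $M^\star\in\mathbb R^{m\times n}$ from its entries in a set $\Omega$ by minimizing

$$f(G,H)=\frac12\|P_\Omega(GH^T-M^\star)\|_F^2+\frac\alpha2\Big(\mathrm{Tr}(G^T\Theta^{\rm r}G)+\mathrm{Tr}(H^T\Theta^{\rm c}H)\Big)\tag{1}$$

over $\mathbb R^{m\times k}\times\mathbb R^{n\times k}$. Here $\Theta^{\rm r}=I+\gamma_{\rm r}L^{\rm r}$ and $\Theta^{\rm c}=I+\gamma_{\rm c}L^{\rm c}$ are built from graph Laplacians. They equip the search space with two point-dependent metrics, and they define Riemannian gradient descent (RGD) and Riemannian conjugate gradient (RCG) with exact line minimization.

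Their analysis [3, Theorem 5.5] shows that one of the first $N$ iterates of RGD has a gradient of norm $O(N^{-1/2})$. It does not treat RCG. The natural candidate for an extension is the Fletcher–Reeves rule [3, (22)], because in Euclidean geometry this rule always produces arbitrarily small gradients on a smooth coercive function [8, 16].

In this paper, we show that the extension is false, and we locate the point between RGD and RCG at which the guarantee is lost.

First, we construct instances on which unrestarted RCG with this rule stalls (Theorems 5.6 and 6.3). The data are a flat rank-one $n\times n$ matrix, with optional Gaussian noise, sampled independently at a small constant rate. The row graph is a stochastic block model whose communities agree with the data. The signal strength and regularization weights are specified explicitly. With probability tending to one, and for both metrics, the run from the spectral initial point of [3] never approaches a stationary point. Its optimality gap stays above a fixed fraction of $f(0)$, independent of $n$. The failure persists under small changes of the data, the row graph and the initial point.

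Second, we multiply the Fletcher–Reeves parameter by $1-\theta_t$, so that $\theta_t\equiv1$ is RGD and $\theta_t\equiv0$ is RCG. For nonincreasing $\theta_t$, the bound of [3] extends with $N$ replaced by $\sum_{t\le N}\theta_t^2$ (Proposition 5.1). Our instances show that the divergence of this sum is also necessary when all $\theta_t<1$ (Corollary 6.4).

The mechanism is geometric. At a low sampling rate the spectral point is close to the saddle point at the origin. The first step then leaves the method with a direction almost tangent to a level set. That level set surrounds the two minimizers, and the iterates travel around both like a belt around two pulleys. Because the metric varies along the belt, each circuit lengthens the normalized search direction by a fixed factor. The decrease of $f$ per circuit therefore decays geometrically.

## 2 Related Work and Discussions

**Euclidean conjugate gradient methods.** Global convergence of the Fletcher–Reeves method is due to Zoutendijk [16] and Powell [8] for exact line searches, and to Al-Baali [2] for strong Wolfe searches. Gilbert and Nocedal [4] extended it to all parameters bounded in modulus by the Fletcher–Reeves value. So in Euclidean geometry no condition on $\theta_t\in[0,1]$ is needed. Powell [7] observed that a Fletcher–Reeves direction almost orthogonal to the gradient tends to remain so. Our construction starts from this observation, and it uses the normalization of the search direction that underlies the classical convergence proofs. The nonconvergence examples of Thompson [13] and of Powell [8], the latter for the Polak–Ribière rule, use objectives built for the purpose.

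**Varying metrics.** For linear systems, Knyazev and Lashuk [5] showed that variable preconditioning can reduce conjugate gradients to the speed of steepest descent. On manifolds [1], Ring and Wirth [10] proved convergence of Fletcher–Reeves when the vector transport does not lengthen the search direction. Sato and Iwai [12] removed this assumption by rescaling the transported direction; see [11] for a general framework. They also gave numerical evidence of failure without rescaling, for Rayleigh quotients on the sphere. The method of [3] uses the identity as its transport and does not rescale.

In the present setting neither the objective nor the metric can be designed freely. The objective is the quartic (1), the metrics are those of [3], which go back in part to [6], and the sample is random. The line search is global, so it can jump between components of a sublevel set. We must therefore find a nonstationary cycle that is attracting in every transverse direction, uniformly in the dimension. We know of no earlier proof that Fletcher–Reeves fails on a matrix completion problem.

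**Scope.** Our negative results concern the rule [3, (22)] without restarts. They do not cover the variant [3, (63c)], which measures the previous gradient in the new metric. Nor do they cover the Hestenes–Stiefel rule used in the experiments of [3]. We prove that the required small constants exist, but we do not estimate them.

## 3 Notation, definitions and problem statement

The symbol $\|\cdot\|$ denotes the Euclidean norm, $\|\cdot\|_2$ the spectral norm, $\circ$ the entrywise product and $\mathbf 1$ the all-ones vector. The Euclidean gradient is $\nabla f$. Throughout, $\alpha>0$, so $f$ is coercive. For $k=1$, the *spectral initial point* [3, (19)] is $(\sqrt{S_0}\,U_0,\sqrt{S_0}\,V_0)$, where $(U_0,S_0,V_0)$ is a leading singular triple of $P_\Omega(M^\star)$.

**Problem statement.** We study (1) on the following instances. Let $\delta>0$ be the parameter of the metrics in Section 4, let $\rho\in(0,1)$, and let $n$ be even. Fix $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a sufficiently small absolute constant, and put

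$$\sigma=2+2\varepsilon,\qquad\lambda=1-4\varepsilon,\qquad\mu=7+10\varepsilon .$$

Let $u,v\in\{\pm n^{-1/2}\}^n$ with $u\perp\mathbf 1$. Let $K$ be the symmetric matrix with eigenvalue $\lambda$ on $\mathbf 1$, eigenvalue $1$ on $u$, and eigenvalue $\mu$ on $\{\mathbf 1,u\}^\perp$.

**Definition 3.1.** An instance of (1) with

$$m=n,\quad k=1,\quad\alpha=\rho\delta,\quad\Theta^{\rm c}=I,\quad M^\star=\delta\lambda^{-1/2}\tilde M$$

is *regular* if the following conditions hold, where $Y=\rho^{-1}P_\Omega(\mathbf 1\mathbf 1^T)-\mathbf 1\mathbf 1^T$.

- (R1) Each of $\|Y\|_2$, $\|Y\mathbf 1\|_\infty$ and $\|Y^T\mathbf 1\|_\infty$ is less than $n^{3/5}$.
- (R2) $\|\rho^{-1}P_\Omega(\tilde M)-\sigma uv^T\|_2<n^{-2/5}$, and every row and column of $P_\Omega(\tilde M)$ has squared norm less than $6\rho/n$.
- (R3) $\|\lambda\Theta^{\rm r}-K\|_2<n^{-2/5}$.

For fixed $\Omega$, these are open conditions on the data and the edge weights. Section 6 verifies them for a random model.

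Constants $C$, $c_0,c_1,\dots$ and those in $O(\cdot)$ depend only on $\varepsilon$. Those in $O_\rho(\cdot)$ may also depend on $\rho$ and $\delta$. Expansions in powers of $\varepsilon$ have absolute constants.

## 4 Conjugate gradients on the product space

### 4.1 Algorithms

The two metrics of [3] at $x=(G,H)$ are

$$\langle\xi,\eta\rangle_x=\mathrm{Tr}\big(\xi_G^T\eta_G(G^TG+\delta I)^{-1}\big)+\mathrm{Tr}\big(\xi_H^T\eta_H(H^TH+\delta I)^{-1}\big),\tag{2}$$

$$\langle\xi,\eta\rangle_x=\mathrm{Tr}\big(\xi_G^T\eta_G(H^TH+\delta I)\big)+\mathrm{Tr}\big(\xi_H^T\eta_H(G^TG+\delta I)\big).\tag{3}$$

We write $\operatorname{grad}f$ and $\|\cdot\|_x$ for the associated gradient and norm.

**Algorithm 4.1** (Fletcher–Reeves with shrinkage $\theta_1,\theta_2,\ldots\in[0,1]$).

1. Given $x^0$, set $\eta^0=-\operatorname{grad}f(x^0)$.
2. For $t=0,1,\dots$, stop if $\operatorname{grad}f(x^t)=0$. Otherwise, let $x^{t+1}$ be any global minimizer of $f$ on $\{x^t+s\eta^t:s\ge0\}$, and set
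$$\eta^{t+1}=-\operatorname{grad}f(x^{t+1})+(1-\theta_{t+1})\frac{\|\operatorname{grad}f(x^{t+1})\|_{x^{t+1}}^2}{\|\operatorname{grad}f(x^t)\|_{x^t}^2}\,\eta^t .$$

The choices $\theta_t\equiv1$ and $\theta_t\equiv0$ give the RGD and RCG methods of [3] with the stepsize [3, (24)].

Put $p^t=\eta^t/\|\operatorname{grad}f(x^t)\|_{x^t}^2$. Then

$$p^0=-d(x^0),\qquad p^t=(1-\theta_t)p^{t-1}-d(x^t),\qquad d(x):=\frac{\operatorname{grad}f(x)}{Df(x)[\operatorname{grad}f(x)]}.\tag{4}$$

By induction, every stepsize is positive and

$$Df(x^t)[p^t]=-1,\qquad Df(x^{t+1})[p^t]=0.\tag{5}$$

The field $d$ is unchanged when the metric is multiplied by a positive function. For $k=1$, the metrics (2) and (3) differ by such a factor, so they generate the same iterates.

### 4.2 Normalized coordinates

On a regular instance, write $G=\sqrt\delta\,g$ and $H=\sqrt{\delta/\lambda}\,h$, and set

$$F(g,h)=\frac{\lambda}{\rho\delta^2}\big(f(G,H)-f(0,0)\big).$$

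When working with $F$ we write $x=(g,h)$. Both metrics become multiples of

$$(\lambda+\|h\|^2)\|dg\|^2+(1+\|g\|^2)\|dh\|^2.\tag{6}$$

Rescaling the objective rescales all the $p^t$ by a common constant. We may therefore use (4) and (5) with $F$ and the metric (6). By (R2), $F(x)\le0$ implies $\lambda\|x\|^2<6$, and hence

$$F(x)\le0\quad\Longrightarrow\quad\|x\|\le3.\tag{7}$$

We compare $F$ with

$$F_0(g,h)=\tfrac12\|g\|^2\|h\|^2-\sigma(u^Tg)(v^Th)+\tfrac12\big(g^TKg+\|h\|^2\big).$$

Write $x=(y,z)$ for the decomposition

$$x=\big((y_1+y_2)u,\ (y_1-y_2)v\big)+z,\qquad y\in\mathbb R^2,\quad z=z_1+z_2\in Z=Z_1\oplus Z_2,$$

where $Z_1=\operatorname{span}(\mathbf 1)\times v^\perp$ and $Z_2=\{\mathbf 1,u\}^\perp\times\{0\}$. We call $y$ the planar part and $z$ the transverse part.

**Lemma 4.2.** *On a regular instance, for $\|x\|\le15$,*

$$|F(x)-F_0(x)|+\|\nabla F(x)-\nabla F_0(x)\|\le C\big(n^{-2/5}+\|z\|^2/\rho\big).$$

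*Proof.* We have

$$F-F_0=\tfrac12(g\circ g)^TY(h\circ h)-g^T\big(\rho^{-1}P_\Omega(\tilde M)-\sigma uv^T\big)h+\tfrac12g^T(\lambda\Theta^{\rm r}-K)g.\tag{8}$$

The last two terms have gradient $O(n^{-2/5})$. The $g$-gradient of the first is $g\circ Y(h\circ h)$. Write $g=g_0u+g'$ and $h=h_0v+h'$, where $z=(g',h')$. This gradient equals

$$\frac{h_0^2}{n}\,g\circ Y\mathbf 1+2g_0h_0\,u\circ Y(v\circ h')+2h_0\,g'\circ Y(v\circ h')+g\circ Y(h'\circ h').$$

The first two terms are $O(n^{-2/5})$ by (R1). The last two are $O(\|z\|^2/\rho)$, because $|Y_{ij}|\le1/\rho$, $\|v\circ h'\|_1\le\|h'\|$ and $\|h'\circ h'\|_1=\|h'\|^2$. The $h$-gradient is treated in the same way. Integrating along $[0,x]$ gives the bound on values. ∎

Let $c=\sqrt{1+2\varepsilon}$ and $W=y_1^2-y_2^2-c^2$. On the plane $z=0$, the function $F_0$ and the metric (6) are

$$\Phi(y)=\tfrac12W^2+2y_2^2-\tfrac12c^4,\qquad Q(y)=2D\begin{pmatrix}1&\omega\\ \omega&1\end{pmatrix},\tag{9}$$

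where $D=1-2\varepsilon+\|y\|^2$ and $\omega=-2(\varepsilon+y_1y_2)/D$. Direct differentiation shows that, for bounded $x$, the gradient of $F_0$ in the metric (6) is

$$\Big(Q(y)^{-1}\nabla\Phi(y),\ \ \kappa_1z_1+\kappa_2(y)z_2\Big)+O(\|z\|^2),\qquad\kappa_1=1,\quad\kappa_2(y)=\frac{\mu+(y_1-y_2)^2}{\lambda+(y_1-y_2)^2}.\tag{10}$$

### 4.3 The belt and its multipliers

Put $\nu(\varphi)=(\cos\varphi,\sin\varphi)$ and $\tau(\varphi)=(-\sin\varphi,\cos\varphi)$.

If $P_\Omega(\tilde M)$ were exactly $\rho\sigma uv^T$, the spectral initial point would be $\pm\bar x$, where

$$\bar x=\sqrt{\rho\sigma}\,\lambda^{-1/4}\big(u,\sqrt\lambda\,v\big).$$

As $\rho\to0$, the negative Riemannian gradient of $F_0$ at $\bar x$ has limiting direction

$$\Big(\frac{\sigma\sqrt\lambda-1}{\lambda}\,u,\ (\sigma-\sqrt\lambda)\,v\Big)=\big((1+2\varepsilon)u,\ (1+4\varepsilon)v\big)+O(\varepsilon^2).$$

In planar coordinates this direction is $\tau(\varphi_*)$, with $\varphi_*=-\pi/2-\varepsilon+O(\varepsilon^2)$.

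On the ray $\mathbb R_+\tau(\varphi_*)$ we have $y_2^2=e\,(y_1^2-y_2^2)$ for a constant $e=\varepsilon^2+O(\varepsilon^3)$. There $\Phi+c^4/2=W^2/2+2e(W+c^2)$. Thus $\Phi$ has a unique minimizer on the ray, with value

$$\ell=2R^2-c^4/2,\qquad R=\sqrt{e(c^2-e)}=\varepsilon+O(\varepsilon^2).$$

The level set $\{\Phi=\ell\}$ consists of the oval

$$y_1=\sqrt{c^2+2R\cos\psi+R^2\sin^2\psi},\qquad y_2=R\sin\psi\tag{11}$$

and its mirror image in the $y_2$-axis. After translation by $-(c,0)$ and division by $R$, the oval is a smooth $O(\varepsilon)$ perturbation of the unit circle, so it has positive curvature. It bounds a convex body $\mathcal C\subset\{y_1>0\}$, and $\{\Phi\le\ell\}=\mathcal C\cup(-\mathcal C)$.

Let $\Gamma(\varphi)$ be the point of (11) with outward normal $\nu(\varphi)$. On the oval, $\partial_2\Phi$ has the sign of $y_2$. Hence the minimizer on the ray above is $\Gamma(\varphi_*)$. For $\chi\geq0$, define

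$$\Gamma_i(\varphi)=(-1)^i\Gamma(\varphi-i\pi)\quad(i\ge0),$$

$$I_0(\chi)=\big[-\tfrac{3\pi}4,\tfrac\pi2+\chi\big],\qquad I_i(\chi)=\big[i\pi-\tfrac\pi2-\chi,\ i\pi+\tfrac\pi2+\chi\big]\quad(i\ge1).$$

The arcs $\Gamma_i(I_i(0))$, $i\geq1$, joined by segments of the lines $y_2=\pm R$, form the belt. A pair $(y,\varphi)$ is *$\chi$-close* if $\varphi\in I_i(\chi)$ and $\|y-\Gamma_i(\varphi)\|\le\chi$ for some $i\ge0$.

With $\bar\xi=Q(\Gamma)^{-1}\nabla\Phi(\Gamma)$, define the following smooth functions of $\varphi$:

$$A=-\frac{\tau\cdot\bar\xi}{\nu\cdot\bar\xi},\qquad B=\frac1{\nu\cdot\bar\xi}>0,\qquad S=\nu\cdot\Gamma,\qquad T=\tau\cdot\Gamma .$$

For $j=1,2$, let $\mathcal N_j(\varphi)$ be the matrix of the linear system in $(b,a)$ given by

$$a'=-Aa-\kappa_j(\Gamma)B\,(b+Ta),\qquad b'=Sa-Ta'.\tag{12}$$

The function $A$ will govern the length of $p^t$, and (12) will govern the transverse position of the search line.

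**Lemma 4.3.** *For $0<\varepsilon\le\varepsilon_0$,*

$$\Lambda:=\int_{-\pi/2}^{\pi/2}A\,d\varphi=\tfrac2{15}\varepsilon^2+O(\varepsilon^3)>0.$$

*For $j=1,2$, the transfer matrix of (12) from $-\pi/2$ to $\pi/2$ has spectral radius $\exp(-\Lambda/2)<1$.*

The proof is a computation, given in Appendix A.

## 5 Convergence analysis

We first extend the bound of [3] to Algorithm 4.1. We then prove the lower bound in four steps: line minimization follows the belt, the linearized dynamics contract in suitable norms, the first iterate lands near the belt, and each later iteration inherits the contraction.

**Proposition 5.1.** *Consider any instance of (1) with $\alpha>0$, any rank $k$, and either metric with $\delta>0$. On $\mathcal S^0=\{f\le f(x^0)\}$, let $\|\nabla^2f\|_2\le L_0$ and $\|\cdot\|_x^2\ge m_0\|\cdot\|^2$, with $m_0>0$. If $(\theta_t)$ is nonincreasing, then*

$$\min_{0\le t\le N}\|\operatorname{grad}f(x^t)\|_{x^t}\le\sqrt{\frac{2L_0f(x^0)}{m_0\big(1+\sum_{t=1}^N\theta_t^2\big)}} .$$

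*Proof.* Call the left side $\gamma$, assume $\gamma>0$, and put $\theta_0=1$. Then $\|d(x^t)\|\le1/(\sqrt{m_0}\gamma)$ for $t\le N$. Induction in (4), using $\theta_t\le\theta_{t-1}$, gives $\|p^t\|\le1/(\sqrt{m_0}\gamma\theta_t)$ whenever $\theta_t>0$.

The search ray stays in $\mathcal S^0$ until the derivative of $f$ along it first vanishes. On that segment, by (5), the derivative at $x^t+sp^t$ is at most $-1+L_0s\|p^t\|^2$. Hence

$$f(x^t)-f(x^{t+1})\ge\frac1{2L_0\|p^t\|^2}.\tag{13}$$

The right side is at least $m_0\gamma^2\theta_t^2/(2L_0)$. Sum over $t\le N$ and use $f\ge0$. ∎

In the Euclidean metric, (5) gives $d(x^t)\perp p^{t-1}$, so $\|p^t\|^2\le(t+1)/\gamma^2$. Then (13) forces $\inf_t\|\nabla f(x^t)\|=0$ even for $\theta_t\equiv0$. This is the classical argument, and it is the step that a varying metric breaks.

For the rest of this section the instance is regular.

**Lemma 5.2.** *For every sufficiently small $\chi>0$ there is $\chi'\in(0,\chi]$ with the following property. Let $(y,\varphi)$ be $\chi$-close, let $\varphi\le\varphi^+\le\varphi+\chi'$, and let $y^+=y+l\,\tau(\varphi^+)$ with $0\le l\le6$. Suppose that*

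$$|\Phi(y)-\ell|,\ \ |\Phi(y^+)-\ell|,\ \ |\nabla\Phi(y)\cdot\tau(\varphi)|\ \le\ \chi',\qquad\min_{0\le s\le6}\Phi(y+s\tau(\varphi))\ge\ell-\chi'.$$

*Then $(y^+,\varphi^+)$ is $\chi$-close.*

*Proof.* Suppose there are counterexamples with $\chi'\to0$. Using the symmetry $(y,\varphi)\mapsto(-y,\varphi-\pi)$, we may assume that $\|y-\Gamma(\varphi)\|\le\chi$ and $\varphi\in[\varphi_{\min},\pi/2+\chi]$. Here $\varphi_{\min}$ is $-3\pi/4$ if the original index was $0$, and $-\pi/2-\chi$ otherwise. Pass to a convergent subsequence with $\varphi_{\min}$ fixed.

In the limit, $y$ lies on the level set, with tangent $\tau(\varphi)$. Since $\chi$ is small, $y=\Gamma(\varphi)$. The forward tangent ray contains $y^+$, which is also on the level set, and $\Phi\ge\ell$ on the first six units of this ray.

If $\varphi\in(\pi/2,\pi/2+\chi]$, the ray passes just below the top point of $-\mathcal C$ and enters its interior. This is impossible, so $\varphi\le\pi/2$. The ray meets $\mathcal C$ only at $y$, and there are three cases.

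- If $\varphi\le0$, the ray stays in $\{y_1>0\}$, so $y^+=y$.
- If $0<\varphi<\pi/2$, reflecting a point of $\mathcal C$ in the $y_2$-axis strictly lowers its product with $\nu(\varphi)$. The tangent line therefore misses $-\mathcal C$, and $y^+=y$.
- If $\varphi=\pi/2$, then $y^+=y$ or $y^+=\Gamma_1(\pi/2)$.

If $y^+=y$ in the limit, the late pairs $(y^+,\varphi^+)$ of the sequence are $\chi$-close with the same index. Indeed, $\varphi^+\ge\varphi\ge\varphi_{\min}$, and their limiting angle is at most $\pi/2$. If $y^+=\Gamma_1(\pi/2)$, they are $\chi$-close with the next index. Both cases are contradictions. ∎

Let $\mathcal N$ act on $Z\times Z$ as $\mathcal N_j\otimes I$ on $Z_j\times Z_j$.

**Lemma 5.3.** *There are $\chi_0,c_1>0$, a positive Lipschitz function $\varpi(\varphi)$, and norms $\|\cdot\|_\varphi$ on $Z\times Z$, defined for $\varphi\ge-3\pi/4$, with the following properties. The functions $\varpi$ and $1/\varpi$ are bounded. The norms are equivalent to the Euclidean norm, uniformly in $\varphi$ and $n$. If $\varphi,\varphi+\Delta\in I_i(\chi_0)$ and $0\le\Delta\le\chi_0$, then*

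$$\varpi(\varphi+\Delta)\big(1-\Delta A(\varphi-i\pi)\big)\le(1-c_1\Delta)\,\varpi(\varphi),$$

$$\big\|(I+\Delta\,\mathcal N(\varphi-i\pi))w\big\|_{\varphi+\Delta}\le(1-c_1\Delta)\|w\|_\varphi .$$

*Proof.* Let $\mathcal A$ be one of $-A$, $\mathcal N_1$, $\mathcal N_2$. Consider the system whose coefficient on $I_i(0)$ is $\mathcal A_i(\varphi)=\mathcal A(\varphi-i\pi)$. It is eventually $\pi$-periodic, and its transition matrix $U(s,\varphi)$ decays exponentially in $s-\varphi$ by Lemma 4.3. The standard Lyapunov matrix

$$P_0(\varphi)=\int_\varphi^\infty U(s,\varphi)^TU(s,\varphi)\,ds$$

is therefore Lipschitz, bounded and uniformly positive definite.

Write $\mathcal L_iP=P'+\mathcal A_i^TP+P\mathcal A_i$. Almost everywhere on $I_i(0)$ we have $\mathcal L_iP_0=-I\preceq-2c'P_0$ for some $c'>0$. On $I_i(1/2)$ we have $\mathcal L_iP_0\preceq C'P_0$ for some $C'>0$.

For small $\chi_0$, there is a $\pi$-periodic Lipschitz function $\vartheta$ with $\vartheta'=-(C'+c')$ within $\chi_0$ of the odd multiples of $\pi/2$, and $\vartheta'\le c'$ elsewhere. Then $P=\exp(\vartheta) P_0$ satisfies $\mathcal L_iP\preceq-c'P$ almost everywhere on $I_i(\chi_0)$.

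Thus the flow of $\mathcal A_i$ from $\varphi$ to $\varphi+\Delta$ contracts the $P$-norm by the factor $\exp(-c'\Delta/2)$. This flow equals $I+\Delta\mathcal A_i(\varphi)+O(\Delta^2)$, which gives the stated contraction after decreasing $\chi_0$. In the scalar case take $\varpi=\sqrt P$. In the other two cases use $P\otimes I$ on $Z_j\times Z_j$ and add the squared norms. ∎

We describe the $t$-th search line by writing

$$p^t=r_t^{-1}\big(\tau(\varphi_t),a^t\big),\qquad b^t=z^t-\big(\tau(\varphi_t)\cdot y^t\big)a^t,\qquad w^t=(b^t,a^t),$$

with $r_t>0$ and $a^t\in Z$. The next two lemmas show inductively that this is possible. Every point $(y,z)$ of the line, including $x^{t+1}$, satisfies

$$z=b^t+\big(\tau(\varphi_t)\cdot y\big)a^t.\tag{14}$$

Put $\zeta=n^{-1/3}$ and

$$q_t=\varpi(\varphi_t)r_t,\qquad\hat q_t=\frac{q_{t-1}}{1-\theta_t},\qquad l_t=\|y^{t+1}-y^t\| .$$

From now on, the initial point is within $n^{-2/5}$ of a spectral initial point.

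**Lemma 5.4.** *Given $\chi,\chi'>0$, there is $\rho_0>0$ such that the following holds for $\rho\le\rho_0$ and large $n$. After possibly changing the sign of the whole run, $(y^1,\varphi_0)$ is $\chi$-close and*

$$F(x^0)\le-\rho,\qquad q_0\le C\sqrt\rho,\qquad\|w^0\|_{\varphi_0}\le\zeta,\qquad|F(x^1)-\ell|\le\chi'/4 .$$

*Proof.* By (R2) and the perturbation bound for a simple singular triple [15], $x^0=\pm\bar x+O_\rho(n^{-2/5})$. The objective and the metric are even, so we take the plus sign. We have $F_0(\bar x)=-2\rho(1+O(\varepsilon))+O(\rho^2)$. With Lemma 4.2 this gives the first inequality.

At $\bar x$, the field $-d$ of $F_0$ is planar. Its length is of order $\rho^{-1/2}$, and its direction is $\tau(\varphi_*)+O(\rho)$. By Lemma 4.2, $p^0$ differs from this vector by $O_\rho(n^{-2/5})$. Hence $q_0\le C\sqrt\rho$ and $w^0=O_\rho(n^{-2/5})=o(\zeta)$.

By (7), $x^1$ lies in the part of the search ray where $\|x\|\le3$. There $F=\Phi+o(1)$ as $n\to\infty$, and the planar part is within $O(\sqrt\rho)+o(1)$ of the ray $\mathbb R_+\tau(\varphi_*)$. On that ray, $\Gamma(\varphi_*)$ is the unique minimizer of $\Phi$. So $(y^1,\varphi_0,F(x^1))$ is as close as we wish to $(\Gamma(\varphi_*),\varphi_*,\ell)$ if $\rho$ is small and then $n$ is large. ∎

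By (7), all iterates now satisfy $\|y^t\|\le\|x^t\|\le3$, so $l_t\le6$.

**Lemma 5.5.** *There is $c_2>0$ such that the following holds for sufficiently small $\chi$ and large $n$. Let $t\ge1$ and $\theta_t<1$. Suppose that $(y^t,\varphi_{t-1})$ is $\chi$-close, $\|w^{t-1}\|_{\varphi_{t-1}}\le\zeta$ and $\hat q_t\le\chi$. Then*

$$c_2\hat q_t\le\varphi_t-\varphi_{t-1}\le C\hat q_t,\tag{15}$$

$$\tfrac12\hat q_t\le q_t\le\hat q_t-c_2\hat q_t^2,\qquad\|w^t\|_{\varphi_t}\le\zeta,\tag{16}$$

$$0\le F(x^t)-F(x^{t+1})\le Cq_tl_t.\tag{17}$$

*Proof.* Let $i$ be the index in the definition of closeness. Write $\varphi=\varphi_{t-1}$ and $\hat r=r_{t-1}/(1-\theta_t)$. Evaluate $\tau,\nu$ at $\varphi$, and $A,B,S,T,\mathcal N$ at $\varphi-i\pi$. Because $\Phi$, $Q$ and $\kappa_j$ are even, these are the coefficients belonging to the point $\Gamma_i(\varphi)$.

By (14), $z^t=O(\zeta)$. For large $n$ we have $\zeta\le\chi$, and the error in Lemma 4.2 is at most $\chi\zeta$. Write $d(x^t)=(d_y,d_z)$. By (10), $d_y$ is bounded, $\nu\cdot d_y$ is bounded below by a positive constant, and

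$$\frac{\tau\cdot d_y}{\nu\cdot d_y}=-A+O(\chi),\qquad\frac{d_z}{\nu\cdot d_y}=B\big(\kappa_1z_1^t+\kappa_2z_2^t\big)+O(\chi\zeta).$$

Equation (4) reads $\hat r\,p^t=(\tau-\hat rd_y,\ a^{t-1}-\hat rd_z)$. Since $\tau(\varphi+\Delta)=\tau\cos\Delta-\nu\sin\Delta$, the angle increases by

$$\Delta=\hat r\,\nu\cdot d_y+O(\hat r^2).$$

This proves (15). Comparing lengths gives

$$r_t/\hat r=1-\Delta A+O(\chi\Delta).\tag{18}$$

Next, $a^t=(r_t/\hat r)(a^{t-1}-\hat rd_z)$ and $z^t=b^{t-1}+Ta^{t-1}+O(\chi\zeta)$. On $Z_j$ this gives

$$a^t_j-a^{t-1}_j=-\Delta\big(Aa_j^{t-1}+\kappa_jB(b_j^{t-1}+Ta_j^{t-1})\big)+O(\chi\Delta\zeta).$$

Applying (14) to both search lines through $x^t$ gives

$$b^t-b^{t-1}=\Delta Sa^{t-1}-T(a^t-a^{t-1})+O(\chi\Delta\zeta).$$

Thus $w^t=(I+\Delta\mathcal N)w^{t-1}+O(\chi\Delta\zeta)$. Lemma 5.3 and (18) now yield

$$\|w^t\|_{\varphi_t}\le(1-c_1\Delta+C\chi\Delta)\,\zeta,\qquad(1-C\Delta)\,\hat q_t\le q_t\le(1-c_1\Delta+C\chi\Delta)\,\hat q_t .$$

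For small $\chi$ these imply (16), after decreasing $c_2$.

Finally, $x^t$ minimizes $F$ on the previous ray. Hence $\tilde x=x^t+l_t(\tau(\varphi_{t-1}),a^{t-1})$ satisfies $F(\tilde x)\ge F(x^t)$. Also $\|\tilde x-x^{t+1}\|\le C\Delta l_t$. Both points have norm at most $15$ and transverse part $O(\zeta)$, so $\nabla F$ is bounded on the segment between them by Lemma 4.2. Since $\Delta\le Cq_t$, this proves (17). ∎

**Theorem 5.6.** *Let $0<\varepsilon\le\varepsilon_0$. There are $c_0,\rho_0>0$ such that the following holds for $\delta>0$, $0<\rho\le\rho_0$ and even $n\ge n_0(\varepsilon,\delta,\rho)$. Run Algorithm 4.1 on a regular instance, with either metric, from a point within $n^{-2/5}$ of a spectral initial point. Let $1\le N\le\infty$, and suppose that for some integer $t_0\ge0$,*

$$\prod_{t=1}^{t_0}(1-\theta_t)\ge\rho^{1/4},\qquad\sum_{t_0<t<N}\theta_t^2\le c_0.\tag{19}$$

*Then, for every integer $1\le t\le N$,*

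$$\|\nabla f(G^t,H^t)\|\ge c_0\rho\delta^{3/2},\qquad f(G^t,H^t)-\min f\ge c_0\rho\delta^2.\tag{20}$$

*If $N=\infty$, the matrices $G^t(H^t)^T$ do not converge.*

Condition (19) holds for $\theta_t\equiv0$ with $N=\infty$. Since $f(0)<3\rho\delta^2/\lambda$, the gap in (20) is at least a fixed fraction of $f(0)$.

*Proof.* Fix $\chi$ small enough for Lemmas 5.2 and 5.5, and small compared with $R^2$. Take $\chi'$ from Lemma 5.2. Put

$$\bar q=q_0\rho^{-1/4}+\frac{c_0}{2c_2}.$$

By Lemma 5.4, $\bar q\le C\rho^{1/4}+c_0/(2c_2)$. We choose $\rho_0$ and $c_0$ so that $\bar q$ is small compared with $\chi'$, and we choose $n_0$ last.

We prove by induction that, for $1\le t\le N$,

$$(y^t,\varphi_{t-1})\text{ is }\chi\text{-close},\qquad\|w^{t-1}\|_{\varphi_{t-1}}\le\zeta,\qquad|F(x^t)-\ell|\le\chi'/2,\qquad q_{t-1}\le\bar q,\tag{21}$$

and that (15)–(17) hold at the steps $1,\dots,t-1$. Lemma 5.4 gives the case $t=1$. Assume the claim for some $t<N$.

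*The direction stays long.* Let $\Pi_i=\prod_{s=1}^i(1-\theta_s)$. If $t\le t_0$, then (16) at the earlier steps gives $\hat q_t\le q_0/\Pi_t\le\bar q$. If $t>t_0$, then $\theta_t\le1/2$ and $\hat q_t\le2\bar q$. So Lemma 5.5 applies at step $t$, and $\|w^t\|_{\varphi_t}\le\zeta$.

For $i\le t$, we have $\hat q_i=q_{i-1}+\theta_i\hat q_i$. Hence (16) gives

$$q_i\le q_{i-1}+\theta_i\hat q_i-c_2\hat q_i^2\le q_{i-1}-\frac{c_2}2\hat q_i^2+e_i,\qquad e_i=\begin{cases}q_0\theta_i/\Pi_i,&i\le t_0,\\ \theta_i^2/(2c_2),&i>t_0.\end{cases}$$

Since $\theta_i/\Pi_i=1/\Pi_i-1/\Pi_{i-1}$, condition (19) implies $q_0+\sum_{i\le t}e_i\le\bar q$. The $q_i$ are positive and their upward increments are at most $e_i$. Therefore

$$\max_{i\le t}q_i\le\bar q,\qquad\sum_{i=1}^t\hat q_i^2\le\frac{2\bar q}{c_2},\qquad\sum_{i=1}^t|q_i-q_{i-1}|\le2\bar q.\tag{22}$$

*The total decrease is small.* Put $X_i=\tau(\varphi_{i-1})\cdot y^i$, so that $|X_i|\le3$. By (15),

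$$l_i=\tau(\varphi_i)\cdot(y^{i+1}-y^i)=X_{i+1}-X_i+O(\hat q_i).$$

Using (17), summation by parts and (22),

$$0\le F(x^1)-F(x^{t+1})\le C\sum_{i=1}^tq_il_i\le C\Big|\sum_{i=1}^tq_i(X_{i+1}-X_i)\Big|+C\sum_{i=1}^t\hat q_i^2\le C\bar q\le\frac{\chi'}4 .$$

Hence $|F(x^{t+1})-\ell|\le\chi'/2$.

*The next iterate follows the belt.* Consider the two search lines through $x^t$, up to planar distance $6$ from $x^t$. There $z=O(\zeta)$, so $F=\Phi+O(\zeta)$ by Lemma 4.2. By (5), $\nabla\Phi(y^t)\cdot\tau(\varphi_{t-1})=O(\zeta)$. On the previous ray, $F\ge F(x^t)$. Also $0\le\varphi_t-\varphi_{t-1}\le C\bar q\le\chi'$. For large $n$, Lemma 5.2 applies and shows that $(y^{t+1},\varphi_t)$ is $\chi$-close. This completes the induction.

*Consequences.* The gradient $\nabla\Phi$ does not vanish on the ovals, so (21) and Lemma 4.2 bound $\|\nabla F(x^t)\|$ below by a positive constant. Moreover,

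$$F(x^t)-F(cu,cv)\ge2R^2-\chi'/2-Cn^{-2/5}\ge R^2 .$$

Undoing the normalization, and decreasing $c_0$ if necessary, gives (20).

Let $N=\infty$. The vectors $d(x^t)$, $t\ge1$, are bounded, so $1/r_t\le1/r_0+Ct$ by (4). By (15), $\varphi_t\to\infty$, with increments at most $\chi$. The angle thus comes within $\chi$ of every positive multiple of $\pi/2$. Near even multiples, $u^Tg^t(h^t)^Tv=(y_1^t)^2-(y_2^t)^2$ equals $c^2+2R+O(\chi)$. Near odd multiples it equals $c^2+O(\chi)$. Hence $g^t(h^t)^T$ does not converge. ∎

## 6 Random instances

Fix $\varepsilon$, $\delta$ and $\rho$ as in Theorem 5.6, and fix $\varsigma\in[0,1]$. In the setting of Definition 3.1, draw the following objects independently.

- Each entry belongs to $\Omega$ independently with probability $\rho$.
- The data are $\tilde M=\sigma uv^T+E$, where $E$ has independent centered Gaussian entries of variance $\varsigma^2/n^2$.
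- Rows $i\ne j$ are joined independently by a unit-weight edge, with probability $1/2+\varepsilon$ if $u_i=u_j$ and $\varepsilon/6$ otherwise. We set $\gamma_{\rm r}=24/(\lambda n)$.

**Lemma 6.1.** *This instance is regular with probability tending to one as $n\to\infty$.*

*Proof.* The expected Laplacian has eigenvalue $0$ on $\mathbf 1$, eigenvalue $n\varepsilon/6$ on $u$, and eigenvalue $n(1/4+7\varepsilon/12)$ on $\{\mathbf 1,u\}^\perp$. Thus $\lambda\,\mathbb E\Theta^{\rm r}=K$.

Apply Hoeffding's inequality, the matrix Bernstein inequality and the tail bound for matrix Gaussian series [14]. With probability tending to one, each of

$$\|Y\|_2,\quad\|Y\mathbf 1\|_\infty,\quad\|Y^T\mathbf 1\|_\infty,\quad\|L^{\rm r}-\mathbb EL^{\rm r}\|_2,\quad n\|P_\Omega(E)\|_2$$

is $O_\rho(\sqrt{n\log n})$. Since $\|Y\circ uv^T\|_2=\|Y\|_2/n$, this gives (R1), (R3) and the first part of (R2).

For a row or column of $P_\Omega(\tilde M)$, its squared norm times $n$ is an average of $n$ independent subexponential variables with mean $\rho(\sigma^2+\varsigma^2)<6\rho$. Bernstein's inequality and a union bound finish the proof. ∎

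The next result shows that bad stationary points play no part in the failure.

**Proposition 6.2.** *For the instances and initial points of Theorem 5.6, with $n$ large, every stationary point $x$ with $f(x)\le f(x^0)$ satisfies $f(x)-\min f=O_\rho(n^{-2/5})$.*

*Proof.* In normalized coordinates $\|x\|\le3$. Stationarity in $g$ reads

$$(D_h+\lambda\Theta^{\rm r})g=\rho^{-1}P_\Omega(\tilde M)h,$$

where $D_h$ is diagonal and nonnegative. By (R2), the right side has entries $O_\rho(n^{-1/2})$. The matrix on the left is diagonally dominant with margin at least $\lambda$. Hence $\|g\|_\infty=O_\rho(n^{-1/2})$, and likewise for $h$. By (R1),

$$\|g\circ Y(h\circ h)\|\le\|g\|_\infty\|Y\|_2\|h\|_\infty\|h\|=O_\rho(n^{-2/5}).$$

The same holds with the factors exchanged. By (8), both $F(x)-F_0(x)$ and $\nabla F_0(x)$ are $O_\rho(n^{-2/5})$.

The transverse part of $\nabla F_0(x)$ has norm at least $\lambda\|z\|$. So $z$ and $\nabla\Phi(y)$ are also $O_\rho(n^{-2/5})$. Now $\nabla\Phi=(2y_1W,\ 2y_2(2-W))$ vanishes only at $0$ and $\pm(c,0)$, and these critical points are nondegenerate. The bound $F(x)\le-\rho$ excludes the origin. Therefore $F(x)=-c^4/2+O_\rho(n^{-2/5})$. This applies in particular to a global minimizer. ∎

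**Theorem 6.3.** *In the random model above, the following statements hold with probability tending to one. All runs start from the spectral initial point and use exact line minimization.*

1. *For either metric, Algorithm 4.1 with $\theta_t\equiv0$ satisfies (20) for all $t\ge1$, and its matrices $G^t(H^t)^T$ do not converge.*
2. *RGD with either metric, and the Euclidean Fletcher–Reeves method, satisfy $\lim_tf(x^t)-\min f=O_\rho(n^{-2/5})$.*

*Proof.* Part 1 follows from Lemma 6.1 and Theorem 5.6. By Proposition 5.1 and the paragraph after it, the methods of part 2 terminate at a stationary point or have a stationary cluster point. Their values decrease, so Proposition 6.2 applies. ∎

**Corollary 6.4.** *Fix $\delta>0$, one of the metrics (2) and (3), and a nonincreasing sequence $\theta_t\in[0,1)$. Algorithm 4.1 satisfies $\inf_t\|\nabla f(x^t)\|=0$ for every instance of (1) with $\alpha>0$ and every initial point if and only if*

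$$\sum_{t\ge1}\theta_t^2=\infty .$$

*Proof.* Sufficiency is Proposition 5.1. If the sum is finite, choose $t_0$ so that its tail is at most $c_0$. Then choose $\rho\le\rho_0$ so small that (19) holds with $N=\infty$. Regular instances exist by Lemma 6.1, and Theorem 5.6 applies to them. ∎

For $\theta_t=(t+1)^{-s}$, the guarantee therefore holds exactly when $0<s\le1/2$. The two bounds also match for constant shrinkage $\theta_t\equiv\theta$. Fix an instance and an initial point as in Theorem 5.6, and a sufficiently small gradient tolerance. Then the number of iterations needed is of exact order $\theta^{-2}$ as $\theta\to0$.

**Remark 6.5.** Stalling also occurs for the undamped metrics ($\delta=0$) used in the experiments of [3], and for every rank, if the initial point may be chosen. Append to a stalling instance one row and one column, isolated in the graphs. Observe only their common entry, with value $\delta+\alpha$, and set both new factor entries to $\sqrt\delta$. The corresponding partial derivatives vanish, so these entries never move. They add $\delta$ to $G^TG$ and $H^TH$, so the undamped run reproduces the original one. For rank $k$, append $k-1$ more such pairs and give each its own column of $G$ and $H$. The factors remain block diagonal and only the first block moves. We do not claim robustness for these padded examples.

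## 7 Conclusion

The stationarity guarantee of [3] extends from Riemannian gradient descent toward Fletcher–Reeves, along nonincreasing shrinkage sequences in $[0,1)$, exactly as long as the shrinkage is not square-summable. Beyond that point the unrestarted method can stall from the spectral initial point, with probability tending to one, on random rank-one instances that gradient descent solves nearly optimally. With these metrics, some safeguard such as restarting, rescaling or shrinking is therefore necessary for a general guarantee. Whether the other conjugate gradient rules listed in [3] can stall on (1) without restarts is not settled here.

## Appendix A Proof of Lemma 4.3

All integrals are over $[-\pi/2,\pi/2]$. Those containing an odd power of $\cos\varphi$ are evaluated with the substitution $s=\sin\varphi$.

### A.1 Expansions along the oval

From (11),

$$\frac{y-(c,0)}R=\nu(\psi)-\varepsilon\big(\cos\psi+\tfrac12\cos2\psi,\ 0\big)+O(\varepsilon^2).$$

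The left side is smooth in $(\psi,\varepsilon)$ up to $\varepsilon=0$. At $\Gamma(\varphi)$ we have $\psi=\varphi+O(\varepsilon)$, and $\psi$ is an odd function of $\varphi$ by symmetry.

The support function of the rescaled oval is $1-\varepsilon(\cos^2\varphi+\frac12\cos\varphi\cos2\varphi)+O(\varepsilon^2)$. Adding its second derivative gives the radius of curvature:

$$\|\Gamma'\|/R=1+\varepsilon\,\mathsf k+O(\varepsilon^2),\qquad\mathsf k=-\tfrac12+\tfrac32\cos2\varphi+2\cos3\varphi .$$

On the oval, $\nabla\Phi=4R\big(y_1\cos\psi,\ (1-R\cos\psi)\sin\psi\big)$ and $D=2(1+R\cos\psi+R^2\sin^2\psi)$. Therefore

$$\|\nabla\Phi\|=4R\big(1+\varepsilon(\cos^2\varphi+\cos\varphi\cos2\varphi)+O(\varepsilon^2)\big).$$

The even and odd parts of $\omega$, as functions of $\varphi$, are

$$\omega_{\rm e}=-\frac{2\varepsilon}D=-\varepsilon+\varepsilon^2\cos\varphi+O(\varepsilon^3),\qquad\omega_{\rm o}=-\frac{2y_1y_2}D=-\varepsilon\sin\varphi+O(\varepsilon^2).$$

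Inverting $Q$ in (9) gives

$$A=\frac{\omega\cos2\varphi}{1-\omega\sin2\varphi},\qquad B=\frac{2D(1-\omega^2)}{\|\nabla\Phi\|(1-\omega\sin2\varphi)} .$$

Also $(y_1-y_2)^2=1+2\varepsilon(1+\cos\varphi-\sin\varphi)+O(\varepsilon^2)$. Substituting, we obtain

$$A=\varepsilon\,\mathsf a+O(\varepsilon^2),\qquad\kappa_jRB=j^2(1+\varepsilon\,\mathsf b_j)+O(\varepsilon^2),$$

where

$$\mathsf a=-(1+\sin\varphi)\cos2\varphi,\qquad\mathsf b_1=-\cos^2\varphi-\sin2\varphi,\qquad\mathsf b_2=\mathsf b_1+\tfrac52-\tfrac34\cos\varphi+\tfrac34\sin\varphi .$$

### A.2 The growth of the search direction

Expand $A$ to second order in $\omega$ and discard the odd terms. Since $\int\cos2\varphi=0$,

$$\begin{aligned}\Lambda&=\int\omega_{\rm e}\cos2\varphi+\int2\omega_{\rm e}\omega_{\rm o}\sin2\varphi\cos2\varphi+O(\varepsilon^3)\\&=\varepsilon^2\int_{-1}^1(1-2s^2)\,ds+4\varepsilon^2\int_{-1}^1s^2(1-2s^2)\,ds+O(\varepsilon^3)\\&=\Big(\frac23-\frac8{15}\Big)\varepsilon^2+O(\varepsilon^3).\end{aligned}$$

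This is the first assertion.

### A.3 Transverse stability

In (12), put $z=b+Ta$ and $w=Ra$. Since $T'=\|\Gamma'\|-S$, the system becomes

$$z'=\frac{\|\Gamma'\|}R\,w,\qquad w'=-Aw-\kappa_jRB\,z.\tag{23}$$

At $\varepsilon=0$ this is a harmonic oscillator of frequency $j$. Its transfer matrix over the interval is therefore $(-1)^jI+O(\varepsilon)$. By Liouville's formula, the determinant of this matrix is exactly $\exp(-\Lambda)$.

We need the lower left entry to first order. Let $(z,w)$ solve (23) with initial value $(1,0)$, and put $z_0=\cos\big(j(\varphi+\pi/2)\big)$ and $w_0=z_0'$. Then

$$(wz_0-zw_0)'=-\varepsilon\big(\mathsf k\,w_0^2+j^2\mathsf b_jz_0^2+\mathsf a\,z_0w_0\big)+O(\varepsilon^2).$$

Hence $(-1)^jw(\pi/2)=-\varepsilon J_j+O(\varepsilon^2)$, where $J_j$ is the sum of the following three integrals.

| $j$ | $(z_0,w_0)$ | $\int\mathsf k\,w_0^2$ | $j^2\int\mathsf b_jz_0^2$ | $\int\mathsf a\,z_0w_0$ | $J_j$ |
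|---|---|---|---|---|---|
| $1$ | $(-\sin\varphi,\,-\cos\varphi)$ | $\frac\pi8+\frac8{15}$ | $-\frac\pi8$ | $\frac2{15}$ | $\frac23$ |
| $2$ | $(-\cos2\varphi,\,2\sin2\varphi)$ | $-\pi-\frac{128}{21}$ | $4\pi-\frac{14}5$ | $\frac{88}{105}$ | $3\pi-\frac{282}{35}$ |

Both $J_1$ and $J_2=1.367\ldots$ lie in $(0,2)$.

Now return to the variables $(z,a)$, using $R=\varepsilon+O(\varepsilon^2)$. We have

$$T(-\pi/2)-T(\pi/2)=2\sqrt{c^2+R^2}=2+O(\varepsilon).$$

The transfer matrix of (12) is therefore similar, through the change of variables $z=b+T(-\pi/2)a$, to

$$(-1)^j\begin{pmatrix}1&2\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-J_j&1\end{pmatrix}+O(\varepsilon).$$

As $\varepsilon\to0$, its trace tends to $(-1)^j(2-2J_j)\in(-2,2)$, and its determinant $\exp(-\Lambda)$ tends to $1$. For small $\varepsilon$ its eigenvalues are thus nonreal and conjugate, and both have modulus $\exp(-\Lambda/2)$. ∎
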